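# Learning Many Convolutional Layers with Overlapping Patches

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for learning convolutional networks of any constant depth whose patches overlap. The inputs are Gaussian, the labels may be noisy, and each layer applies a convolution, a leaky ReLU, and optionally max or average pooling. When each layer has one filter, we make no assumption on the weights. The filters may be arbitrarily large, provided the ratio of filter length to stride is bounded. To our knowledge, no such guarantee was known even for two convolutional layers. Under explicit eigenvalue conditions, the algorithm also handles any constant number of filters per layer.

The algorithm, *Layertron*, resembles the Convotron algorithm of Goel, Klivans, and Meka in outline, but applies to hidden layers. It correlates the squared label with a probe chosen so that the expectation is linear in the next filter, and then uses an eigenvalue bound for the resulting patch matrix.

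## 1 Introduction

Efficient algorithms for learning one convolutional layer are known, even when its patches overlap [GKM18, DG18]. Much less is known when such layers are stacked. The input to a second layer is neither Gaussian nor symmetric, its coordinates are dependent, and its output is observed only through further unknown nonlinear layers.

We consider networks of the form
$$h_0=x,\qquad h_\ell=\pi_\ell(\sigma(T_\ell h_{\ell-1}))\quad(1\le \ell\le L),\qquad f(x)=a^Th_L. \tag{1}$$
Here $x\in\mathbb R^n$, each $T_\ell$ is an unknown convolution, $\sigma$ is the leaky ReLU with slope $\alpha>0$, $\pi_\ell$ is a known pooling map, and $a$ is an unknown vector.

Oymak and Soltanolkotabi [OS18] studied deep networks with one filter per layer and disjoint patches, and obtained approximate recovery under conditions on the filters. Guarantees for several convolutional layers are left open by Cao and Gu [CG19] and, recently, by Yang, Shi, Cao, and Feng [YSCF26]. We address the following question: *can a network with several layers of overlapping convolutions be learned from random examples, to any accuracy, in polynomial time?*

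### 1.1 Our Contributions

Let $m$ bound the ratio of filter length to stride. For constant $L$ and $m$, Layertron (Algorithm 1) learns **every** network (1) with one filter per layer to squared error $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon,1/\alpha)$ (Theorem 2). In addition:

- The filters and output weights may have any signs and need not be generic or spread out.
- Both 1D and 2D convolutions are covered, with or without pooling.
- The hypothesis has the same architecture as the target.
- The labels may be noisy, and the input covariance may be unknown.
- If each layer at least halves the dimension, the running time is quasipolynomial at every depth.
- A constant number of filters per layer is allowed under two eigenvalue conditions (Theorem 1).

The networks have no biases, and the condition $\alpha>0$ excludes the plain ReLU. Removing these restrictions, or the eigenvalue conditions for several filters, remains open.

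### 1.2 Our Approach

Convotron [GKM18] has two ingredients. First, it replaces the gradient by a direction whose correlation with the label is *linear* in the filter. Second, it bounds the least eigenvalue of the patch matrix $\sum_{i,j}P_iP_j^T$ that governs this linear map, where $P_i$ selects patch $i$. Our method has analogues of both steps at each hidden layer.

The first step in [GKM18] uses symmetry of the input, which hidden layers lack. We instead build a probe from a right inverse of the layers learned so far. Its correlation with the squared label yields vectors $\sum_jb_jP_j^Tw$, where $w$ is the next filter. The layers above affect only the coefficients $b$. Euler's identity for homogeneous functions shows that these coefficients cannot all be small.

For the second step, we show that $\sum_{i,j}b_ib_jP_iP_j^T$ is well conditioned for *every* nonzero $b$. This determines $w$ up to a constant number of parameters, which we enumerate. The same inequality, with $b$ and $w$ exchanged, shows that the layer has a bounded right inverse. We can therefore continue to the next layer.

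### 1.3 Related Work

For one convolutional layer with disjoint patches and Gaussian inputs, see [BG17, ZSD17, CG19]. Goel, Klivans, and Meka [GKM18] handle overlap and symmetric inputs with average pooling. Du and Goel [DG18] also learn the output weights when the stride exceeds half the filter length. Their tridiagonal Toeplitz bound corresponds to the case $m=2$ of our Lemma 5.

The closest work on deep networks is [OS18]. It assumes disjoint patches, smooth activations, diffuse filters, and a nonvanishing average slope. Its error bound contains a term that does not decrease with the sample size, and it requires a rank-one tensor approximation whose efficient computation is not proved there. Malach and Shalev-Shwartz [MS18] give a layerwise algorithm for a particular discrete generative model. The method of [YSCF26] uses Stein's identity to estimate the span of the *first* layer's filters, under a rank condition similar to our second eigenvalue condition.

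General algorithms for deep networks do not give our result. The running time of [CKM21] is exponential in the number of units and in $1/\epsilon$. With polynomially many filters, (1) includes fully connected ReLU networks, since $\max(t,0)=(\sigma(t)+\alpha\sigma(-t))/(1-\alpha^2)$ for $\alpha<1$. These are cryptographically hard to learn under Gaussian inputs with two hidden layers [DV21, CGKM22].

Several of our tools are borrowed. Integration by parts through a right inverse of a Jacobian is standard in Malliavin calculus [Nua06]. At the first layer, our probe is a version of the Stein statistic of [Li92, JSA15]. Homogeneity was used to guarantee second-order signal about a first layer in [CKM21, DLB25]. Lemma 5 is an elementary relative of classical bounds on factors of polynomials [Mig74]. Section 5 uses the cross-relation method for blind channel identification [XLTK95].

## 2 Preliminaries

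We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $T^+$ for the pseudoinverse. Running time counts arithmetic operations, and constants in $O(\cdot)$ are absolute. The architecture is known, and no layer has more than $n$ units.

**Convolution.** Fix the spatial dimension $D\in\{1,2\}$. A layer has *positions* $j\in\prod_{i=1}^D\{0,\dots,k_i-1\}$ and *offsets* $\tau\in\{0,\dots,m-1\}^D$. Its input is partitioned into *tiles* of $s$ coordinates, indexed by $t\in\prod_{i=1}^D\{0,\dots,k_i+m-2\}$. The matrix $Q_t$ selects tile $t$, and patch $j$ consists of the tiles $j+\tau$. A bank of $c$ filters is a family $W=(W_\tau)$ of $c\times s$ matrices, acting by
$$(T_Wh)_j=\sum_\tau W_\tau Q_{j+\tau}h .$$

For example, filters of length $r$ and stride $d\le r$ on a 1D signal with $c'$ channels have $s=dc'$ and $m=\lceil r/d\rceil$. If $d$ does not divide $r$, we pad the filters with zeros and complete the last tiles by appending independent Gaussian pixels, which the target ignores. The padded entries can also be set to zero in every candidate filter below.

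We regard $W$ as a $cm^D\times s$ matrix. Since $\|T_W\|\le\sum_\tau\|W_\tau\|$, $m^D\le n$, and $\|W\|_F\le\|T_W\|_F$,
$$\|W\|_F/\sqrt n\le\|T_W\|\le\sqrt n\,\|W\|_F. \tag{2}$$
All sizes may vary between layers. In bounds, $c$ and $m$ denote their largest values, and $q=cm^D$. Layer $\ell$ has bank $W_\ell$, matrix $T_\ell=T_{W_\ell}$, and preactivations $g_\ell=T_\ell h_{\ell-1}$.

**Pooling.** The map $\pi_\ell$ partitions the units into groups and returns the maximum or the mean of each group. Singleton groups give no pooling. Let $E_\ell$ copy each output coordinate to all units in its group. Then $\pi_\ell$ is 1-Lipschitz, $\|E_\ell\|\le\sqrt n$, and
$$\pi_\ell(u+E_\ell z)=\pi_\ell(u)+z. \tag{3}$$

**The learning problem.** By positive homogeneity, after rescaling the labels we may take $\|T_\ell\|=1$ and $\|a\|\le1$. Given $\epsilon,\delta\in(0,1)$, we seek a network $\hat f$ whose loss $\mathbb E[(\hat f(x)-f(x))^2]$ is at most $\epsilon$ with probability $1-\delta$.

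Write $f(x)=\Phi_\ell(h_{\ell-1})$, where $\Phi_\ell$ is the part of the network from layer $\ell$ upward. Using the tiles of layer $\ell$, define
$$M_\ell=\mathbb E\big[f(x)\,\nabla\Phi_\ell(h_{\ell-1})\,h_{\ell-1}^T\big],\qquad \Gamma_\ell=\sum_tQ_tM_\ell M_\ell^TQ_t^T .$$

**Assumptions 1.** For known $\alpha,\lambda,\mu\in(0,1]$ and $\rho\ge0$:

- **(a) Learning Model:** $y=f(x)+\xi$, where $\mathbb E[\xi|x]=0$, $\mathbb E[\xi^2|x]$ does not depend on $x$, and $\mathbb E[\xi^4|x]\le\rho$.
- **(b) Distribution:** $x\sim N(0,\Sigma)$ for an unknown $\Sigma$ with $\lambda I\preceq\Sigma\preceq I$.
- **(c) Activation Function:** $\sigma(t)=\max(t,\alpha t)$.
- **(d) Eigenvalues:** for every $\ell$, $T_\ell T_\ell^T\succeq\lambda^2I$ and $\Gamma_\ell\succeq\mu^2W_\ell^TW_\ell$.

Section 4 removes (d) for networks with one filter per layer. We express our bounds in terms of
$$K=\Big(\frac{16n}{\alpha\lambda}\Big)^{L+1}\frac{1+\rho}{\mu\epsilon\delta}\ \ge 256 .$$

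### 2.1 Some Useful Properties

Hidden layers do not concentrate near hyperplanes.

**Lemma 1.** *Let $Z$ be any of $g_\ell$, $\sigma(g_\ell)$, $h_\ell$. For every unit vector $u$ and $t\ge0$, $\Pr[|u^TZ|\le t]\le2Kt$.*

Each map in (1) is differentiable outside finitely many hyperplanes through the origin. By Lemma 1, the chain rule therefore applies to the network almost surely.

The next lemma controls the effect of approximate weights. Hats denote quantities computed with those weights.

**Lemma 2.** *If $\|\hat T_i-T_i\|\le\eta\le1$ for all $i\le\ell$, then $\hat g_\ell$ and $\hat h_\ell$ are $2^L$-Lipschitz, and $\|\hat h_\ell-h_\ell\|\le\|\hat g_\ell-g_\ell\|\le2^L\eta\|x\|$.*

The matrix $M_\ell$ factors through the convolution, and its trace is the second moment of the target.

**Lemma 3.** *We have $M_\ell=T_\ell^TB_\ell$ for some matrix $B_\ell$. Moreover, $\operatorname{tr}M_\ell=\mathbb E[f^2]$, $\|B_\ell\|_F\ge\mathbb E[f^2]/\sqrt n$, and $\operatorname{rank}\Gamma_\ell\le q$.*

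These lemmas are proved in the Appendix. Neither they nor Lemma 4 use the condition on $\Gamma_\ell$.

## 3 The Layertron Algorithm

A *prefix* is a sequence of convolutions $\hat T_1,\dots,\hat T_{\ell-1}$ of full row rank. Given a prefix, write $\hat h=\hat h_{\ell-1}(x)$ and $\hat\Lambda_i=\operatorname{diag}\sigma'(\hat g_i(x))$, and set
$$R(x)=\hat T_1^+\hat\Lambda_1^{-1}E_1\cdots\hat T_{\ell-1}^+\hat\Lambda_{\ell-1}^{-1}E_{\ell-1}.$$
This matrix jumps when a preactivation changes sign, so we introduce a cutoff. Let $\nu(x)$ be the smallest absolute value of any preactivation in the prefix. For a width $\eta>0$, let
$$\chi(x)=\min\{1,\max\{0,\nu(x)/\eta-1\}\}.$$
The *probe* of the prefix is
$$S(x)=R^T\big(\chi\,\Sigma^{-1}x-\nabla\chi\big)\hat h^T-\chi I .$$
For the empty prefix, $R=I$ and $\chi=1$. The probe is defined almost everywhere, and $\nabla\chi$ can be computed by backpropagation. Let $\eta_\ell=K^{-10(L+1-\ell)}$.

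> **Algorithm 1: Layertron**
>
> Start with a list containing the empty prefix.
>
> For $\ell=1,\dots,L$, draw $K^{O(L)}$ fresh examples. For each prefix in the list:
>
> 1. Let $\hat M$ be the sample mean of $\frac12y^2S(x)$, with width $\eta_{\ell-1}$ and with $\Sigma$ replaced by the sample mean of $xx^T$.
> 2. Let $U$ be the span of the top $\min(q,s)$ eigenvectors of $\sum_tQ_t\hat M\hat M^TQ_t^T$.
> 3. Form an $\eta_{\ell-1}$-net, in Frobenius norm, of the banks that have rows in $U$ and norm at most $\sqrt n$. Replace the prefix by its extensions by all $\hat T=T_{\hat W}$ with $\hat W$ in the net and $(\lambda^2/4)I\preceq\hat T\hat T^T\preceq4I$.
>
> On fresh examples, fit output weights $\|\hat a\|\le1$ to each sequence in the list. Return the network with the least estimated loss, or zero if the list is empty.

Our general guarantee is as follows.

**Theorem 1.** *Under Assumptions 1, with probability at least $1-\delta$, Layertron returns a network with loss at most $\epsilon$. It uses $K^{O(L)}$ examples and $K^{O(q^2L^2)}$ time.*

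The main step is to show that an accurate prefix gives an accurate estimate of $M_\ell$.

**Lemma 4.** *Let $e^{-K}\le\eta\le1/K$, and suppose $\|\hat T_i-T_i\|\le\eta$ for all $i<\ell$. The probe of width $\eta$ satisfies*
$$\big\|\tfrac12\mathbb E[y^2S]-M_\ell\big\|_F\le K^9\eta .$$
*With $K^{O(1)}/\eta^4$ examples, $\|\hat M-M_\ell\|_F\le2K^9\eta$ with probability at least $1-2/K$.*

*Proof.* Since $\eta\le\lambda/2$, we have $\|\hat T_i^+\|\le2/\lambda$, and hence $\|R\|\le(2\sqrt n/(\alpha\lambda))^L\le K$. Write $h=h_{\ell-1}$ and $\Phi=\Phi_\ell$. We will use
$$|f|\le\|x\|,\qquad\|h\|\le\|x\|,\qquad\|\nabla\Phi\|\le1,\qquad\|\hat h\|\le K\|x\|.$$

*Integration by parts.* If $\nu(x)>0$, then $R$ is constant near $x$, and for all small $z$,
$$\hat h(x+Rz)=\hat h(x)+z. \tag{4}$$
Indeed, moving the input of layer $i$ by $\hat T_i^+\hat\Lambda_i^{-1}E_iz'$ moves its preactivations by $\hat\Lambda_i^{-1}E_iz'$ and its activations by $E_iz'$. By (3), its output moves by $z'$. Applying this to each layer gives (4).

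Fix indices $i,j$, and consider the vector field $u=\chi\hat h_jRe_i$. It vanishes on the open set $\{\nu<\eta\}$, and $R$ is locally constant on $\{\nu>0\}$. So $u$ is locally Lipschitz. By (4), almost everywhere,
$$\operatorname{div}u=\hat h_j(R^T\nabla\chi)_i+\chi\mathbf 1_{i=j},\qquad\text{so}\qquad u^T\Sigma^{-1}x-\operatorname{div}u=S_{ij}.$$
Both $u$ and its divergence have polynomial growth. Gaussian integration by parts therefore gives $\mathbb E[GS_{ij}]=\mathbb E[\nabla G^Tu]$ for $G=1$ and for $G=f^2/2$. The first choice shows that $\mathbb E[S]=0$. Since $\mathbb E[y^2|x]-f(x)^2$ is constant, the second gives
$$\tfrac12\mathbb E[y^2S]=\mathbb E[X],\qquad X=\chi f\,(JR)^T\nabla\Phi(h)\,\hat h^T, \tag{5}$$
where $J$ is the Jacobian of $h$. We compare $X$ with $Y=f\,\nabla\Phi(h)\,h^T$, whose mean is $M_\ell$.

*Bounding the bias.* Let $\mathcal E$ be the event that $\|x\|\le K$ and every true preactivation below layer $\ell$ exceeds $3K^2\eta$ in absolute value. On $\mathcal E$, Lemma 2 shows that each estimated preactivation is within $K^2\eta$ of the true one. Thus their signs agree and $\chi=1$. In particular, on $\mathcal E$,
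$$J=\Pi_{\ell-1}\hat\Lambda_{\ell-1}T_{\ell-1}\cdots\Pi_1\hat\Lambda_1T_1,$$
where $\Pi_i$ is the Jacobian of $\pi_i$ at the true activations. We have $\|\Pi_i\|\le1$, and $\Pi_iE_i=I$ by (3).

Let $\tilde J$ be the same product with each $T_i$ replaced by $\hat T_i$. Then $\tilde JR=I$ and $\|J-\tilde J\|\le(1+\eta)^L-1\le K\eta$. It follows that $\|JR-I\|\le K^2\eta$. Hence, on $\mathcal E$,
$$\|X-Y\|_F\le|f|\big(K^2\eta\|\hat h\|+\|\hat h-h\|\big)\le2K^3\eta\|x\|^2 .$$

Outside $\mathcal E$ we use $\|X-Y\|_F\le2K^2\|x\|^2$. By Lemma 1, the probability that some preactivation is too small is at most $nL\cdot6K^3\eta\le K^4\eta$. Also, $\mathbb E[e^{\|x\|^2/4}]\le2^{n/2}$ implies
$$\mathbb E\big[\|x\|^2\mathbf 1_{\|x\|>K}\big]\le8\cdot2^{n/2}e^{-K^2/8}\le e^{-K}\le\eta .$$
Combining these bounds,
$$\mathbb E\|X-Y\|_F\le2K^3\eta n+2K^2(K^6\eta+\eta)\le K^9\eta .$$

*Sampling.* By Lemma 2, $\|\nabla\chi\|\le K/\eta$. So $\|S\|_F\le K^{O(1)}(1+\|x\|^2)/\eta$, and $\mathbb E\|y^2S\|_F^2\le K^{O(1)}/\eta^2$. By Chebyshev's inequality, $K^{O(1)}/\eta^4$ examples estimate $\frac12\mathbb E[y^2S]$ to within $\eta$, except with probability $1/K$.

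Replacing $\Sigma$ by its estimate $\hat\Sigma$ changes the result by at most $K^2\|\hat\Sigma^{-1}-\Sigma^{-1}\|$ times the sample mean of $y^2\|x\|^2$. By Chebyshev's inequality for $\hat\Sigma$ and Markov's inequality for this sample mean, the change is at most $\eta$, except with probability $1/K$. ∎

*Proof of Theorem 1.* Call a prefix of length $\ell$ *good* if each of its layers is within $\eta_\ell$ of the truth in spectral norm. We show that the list contains a good prefix after every round. The empty prefix is good. Since $K\ge16^{L+1}$ and $K\ge256$, we have $10(L+1)\ln K\le K$. Thus every $\eta_\ell$ is in the range allowed by Lemma 4.

Fix a good prefix at the start of round $\ell$, before that round's examples are drawn. Put $\eta=\eta_{\ell-1}$ and $\Delta=2K^9\eta$. With probability at least $1-2/K$, we have $\|\hat M-M_\ell\|_F\le\Delta$.

Let $A$ be the horizontal concatenation of the matrices $Q_tM_\ell$, and define $\hat A$ from $\hat M$ in the same way. Then $AA^T=\Gamma_\ell$ and $\|\hat A-A\|\le\Delta$. By Lemma 3, $A$ has rank at most $q$. So every singular value of $\hat A$ after the first $q$ is at most $\Delta$. For any unit vector $z\perp U$, Assumption 1(d) now gives
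$$\mu\|W_\ell z\|\le\|A^Tz\|\le\|\hat A^Tz\|+\Delta\le2\Delta .$$
Projecting the rows of $W_\ell$ onto $U$ therefore moves $W_\ell$ by at most $2\sqrt n\Delta/\mu$ in Frobenius norm. The projection has norm at most $\sqrt n$ by (2). Hence some $\hat W$ in the net satisfies
$$\|T_{\hat W}-T_\ell\|\le\sqrt n\Big(\frac{2\sqrt n\Delta}{\mu}+\eta\Big)\le\frac{5n}{\mu}K^9\eta\le K^{10}\eta=\eta_\ell .$$
This extension passes the test in Step 3 and is good.

After round $L$, a good sequence together with the true $a$ has loss at most $nK^2\eta_L^2\le\epsilon/2$, by Lemma 2. A grid of spacing $\eta/q$ in dimension at most $q^2$ provides each net. Since $q\le n^2$, each net has size $K^{O(q^2L)}$, and the final list has size $K^{O(q^2L^2)}$.

It remains to specify the last step. For any listed sequence, the loss of $\hat a$ is
$$\hat a^TH\hat a-2\hat a^Tv+\mathbb E[f^2],\qquad H=\mathbb E[\hat h_L\hat h_L^T],\quad v=\mathbb E[y\hat h_L].$$
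The last term is common to all candidates. Every listed sequence has $\|\hat h_L\|\le2^L\|x\|$, so the entries of $\hat h_L\hat h_L^T$ and $y\hat h_L$ have variance $K^{O(1)}$. Using median-of-means, $K^{O(1)}$ examples estimate all entries of all the $H$ and $v$ to within $\epsilon/(20n)$, except with probability $1/K$.

Project each estimate of $H$ onto the positive semidefinite cone, which does not increase its Frobenius error. The estimated objectives are then convex and accurate to $3\epsilon/20$ on the unit ball. Minimizing them to accuracy $\epsilon/5$ gives loss at most $\epsilon/2+3\epsilon/10+\epsilon/5=\epsilon$. The total failure probability is at most $(2L+1)/K\le\delta$. ∎

## 4 Which Networks are Easy to Learn?

We now show that networks with one filter per layer need no eigenvalue assumption. Both parts of Assumption 1(d) follow from a lower bound on the full convolution $(b*v)_t=\sum_\tau b_{t-\tau}v_\tau$, where arrays are zero outside their index sets. We prove it in 1D and then deduce the 2D case.

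### 4.1 1D Convolution

**Lemma 5.** *Let $b\in\mathbb C^k$, $v\in\mathbb C^m$, and $N=k+m-1$. Then*
$$\|b*v\|\ge(2N)^{-(m-1)}\|b\|\|v\| .$$

*Proof.* Identify arrays with polynomials, so that convolution is multiplication. We may assume $v\ne0$. Factor $v=c_0\varphi_1\cdots\varphi_e$, where $e\le m-1$ and each $\varphi_i$ is $z-\zeta$ or $1-\zeta z$ with $|\zeta|\le1$. Each factor has coefficient $\ell_1$-norm at most 2, so $\|v\|\le2^e|c_0|$.

Suppose $p'=\varphi_ip$ has at most $N$ coefficients. Solve for the coefficients of $p$ recursively, from the top if $\varphi_i=z-\zeta$ and from the bottom otherwise. Each is a linear combination of the coefficients of $p'$ whose nonzero weights are powers of $\zeta$. Each therefore has modulus at most $\sqrt N\|p'\|$, and $\|p\|\le N\|p'\|$. Applying this $e$ times gives
$$\|b*v\|\ge|c_0|N^{-e}\|b\|\ge(2N)^{-e}\|b\|\|v\|. \qquad∎$$

When $b$ is the all-ones vector, the Gram matrix of $v\mapsto b*v$ is the stride-one patch matrix of [GKM18]. Lemma 5 is weaker than their bound for that vector, but it applies to whatever coefficients the upper layers produce.

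### 4.2 2D Convolution

**Lemma 6.** *Let $b$ be a $k_1\times k_2$ array, $v$ an $m\times m$ array, and $N_i=k_i+m-1$. Then*
$$\|b*v\|_F\ge(4N_1N_2)^{-(m-1)}\|b\|_F\|v\|_F .$$

*Proof.* Let $b_\omega$ and $v_\omega$ be the Fourier transforms in the first index, at a uniformly random frequency $\omega$. Put $\kappa_i=(2N_i)^{-(m-1)}$. Using Parseval's identity and Lemma 5 twice,
$$
\begin{aligned}
\|b*v\|_F^2&=\mathbb E_\omega\|b_\omega*v_\omega\|^2\ \ge\ \kappa_2^2\sum_{i,j}\mathbb E_\omega|b_\omega(i)v_\omega(j)|^2\\
&=\kappa_2^2\sum_{i,j}\|b_{\cdot i}*v_{\cdot j}\|^2\ \ge\ \kappa_1^2\kappa_2^2\|b\|_F^2\|v\|_F^2. \qquad∎
\end{aligned}
$$

### 4.3 Learning Result

From now on we treat arrays as vectors. A layer has at most $n$ tiles, so in either dimension
$$\|b*v\|\ge\kappa\|b\|\|v\|,\qquad\kappa=(4n)^{-(m-1)}.$$

**Lemma 7.** *If every layer has one filter, then for every $\ell$,*
$$T_\ell T_\ell^T\succeq\frac{\kappa^2}{n}I,\qquad\Gamma_\ell\succeq\frac{\kappa^2(\mathbb E[f^2])^2}{n}W_\ell^TW_\ell .$$

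*Proof.* Drop the index $\ell$. For $z\in\mathbb R^s$, the vector $Wz$ is an array indexed by offsets. For any array $b$ indexed by positions,
$$z^TQ_tT^Tb=\sum_\tau b_{t-\tau}W_\tau z=(b*Wz)_t. \tag{6}$$
Take $z=e_1,\dots,e_s$ and sum the squares. This gives $\|T^Tb\|\ge\kappa\|b\|\|W\|_F$. By (2), $\|W\|_F\ge1/\sqrt n$, which proves the first claim for every layer.

Lemmas 1 and 3 therefore apply, with $\lambda=\min\{\lambda_{\min}(\Sigma),\kappa/\sqrt n\}$. Applying (6) to each column $b$ of $B$ gives
$$z^T\Gamma z=\sum_b\|b*Wz\|^2\ge\kappa^2\|B\|_F^2\|Wz\|^2 .$$
The bound on $\|B\|_F$ in Lemma 3 completes the proof. ∎

Combining Lemma 7 with Theorem 1 gives our main result.

**Theorem 2.** *Let $f$ be any network (1) with one filter per layer. Suppose Assumptions 1(a) and (c) hold, and $x\sim N(0,\Sigma)$ with $\lambda_0I\preceq\Sigma\preceq I$. With probability at least $1-\delta$, Layertron returns a network with loss at most $\epsilon$ in time*
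$$\Big(\frac{2n(1+\rho)}{\alpha\lambda_0\epsilon\delta}\Big)^{O(m^{2D+1}L^3)}.$$
*The number of examples obeys the same bound with exponent $O(mL^2)$.*

*Proof.* Run the algorithm with $\lambda=\lambda_0\kappa/\sqrt n$ and $\mu=\kappa\epsilon/(2\sqrt n)$. Then $K$ is at most the displayed base to the power $O(mL)$, and $q=m^D$. This gives the resource bounds.

If $\mathbb E[f^2]\ge\epsilon/2$, Lemma 7 gives Assumption 1(d), and Theorem 1 applies. Otherwise the zero function has loss below $\epsilon/2$. The last step includes it through $\hat a=0$, and the analysis of that step holds for any list. ∎

If every layer at least halves the dimension, then $L\le\log_2n$. For bounded $m$, the running time is then quasipolynomial at every depth.

## 5 Generic Filters Need No Search

For almost every single filter, Steps 2 and 3 can be replaced by one singular vector computation. Let $w^1,\dots,w^s$ be the columns of $W$. For another filter $V$ with columns $v^1,\dots,v^s$, define
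$$W\wedge V=\big(w^p*v^{p'}-w^{p'}*v^p\big)_{p,p'},\qquad\gamma(W)=\min_{V\perp W,\ \|V\|_F=1}\|W\wedge V\| .$$

If $s\ge2$, then $\gamma(W)>0$ for almost every $W$. To see this, let $w^1$ and $w^2$ be the indicators of the first and last offsets, and let the other columns vanish. Then $W\wedge V=0$ forces $V$ to be a multiple of $W$. Hence some minor of $V\mapsto W\wedge V$ of order $sm^D-1$ is a nonzero polynomial in $W$.

For a column $G$ of a matrix $M$, let $G^p$ be the array $((Q_tG)_p)_t$. Define the linear map
$$\mathcal C_M(V)=\big(G^p*v^{p'}-G^{p'}*v^p\big)_{G,p,p'} .$$
The modified algorithm computes a minimizer $\hat V$ of $\|\mathcal C_{\hat M}(V)\|$ over $\|V\|_F=1$. It extends the prefix by the two filters $\pm\hat V/\|T_{\hat V}\|$.

**Theorem 3.** *In the setting of Theorem 2, suppose $\mathbb E[f^2]\ge\epsilon$ and $\gamma(W_\ell)\ge\gamma$ for all $\ell$, where $\gamma\in(0,1]$. The modified algorithm lists $2^L$ sequences and runs in time*
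$$\Big(\frac{2n(1+\rho)}{\alpha\lambda_0\gamma\epsilon\delta}\Big)^{O(mL^2)}.$$
*With probability at least $1-\delta$, one listed sequence satisfies $\|\hat T_\ell-T_\ell\|\le\epsilon$ for all $\ell$, and the returned network has loss at most $\epsilon$.*

*Proof.* Let $\kappa'=(16n)^{-2m}$. Define $K$ using $\mu=\kappa'\gamma$ and the same $\lambda$ as in Theorem 2. Only the inductive step of Theorem 1 changes, and we keep its notation.

By Lemma 3 and (6), each column of $M_\ell$ has $G^p=b*w^p$ for the corresponding column $b$ of $B_\ell$. So $\mathcal C_{M_\ell}(V)$ consists of the arrays $b*(W_\ell\wedge V)_{p,p'}$. In particular, $\mathcal C_{M_\ell}(W_\ell)=0$. Lemmas 5 and 6, applied with $2m-1$ in place of $m$, give
$$\|\mathcal C_{M_\ell}(V)\|\ge\kappa'\|B_\ell\|_F\|W_\ell\wedge V\|\ge\frac{\mu\epsilon}{\sqrt n}\|V^\perp\|_F,$$
where $V^\perp$ is the component of $V$ orthogonal to $W_\ell$.

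By Young's inequality, $\|\mathcal C_{\hat M}-\mathcal C_{M_\ell}\|\le2\sqrt n\Delta$. Minimality of $\hat V$ then gives $\|\mathcal C_{M_\ell}(\hat V)\|\le4\sqrt n\Delta$. Thus $\|\hat V^\perp\|_F\le4n\Delta/(\mu\epsilon)$, and one of $\pm\hat V$ is within $8n\Delta/(\mu\epsilon)$ of $W_\ell/\|W_\ell\|_F$.

By (2), passing to the normalized convolution multiplies this error by at most $2n$. One extension is therefore within $32n^2K^9\eta/(\mu\epsilon)\le K^{10}\eta$ of $T_\ell$, so it is good. Finally, $\eta_L\le\epsilon$. ∎

## A Omitted Proofs

### A.1 Proof of Lemma 1

Call a random vector $Z$ *$\beta$-smooth* if $d_{TV}(Z,Z+z)\le\beta\|z\|$ for every $z$. The input $x$ is $(1/\lambda)$-smooth. Suppose $Z$ is $\beta$-smooth, and consider the three operations in a layer.

*Convolution.* Since $T_\ell Z+z=T_\ell(Z+T_\ell^+z)$, the vector $T_\ell Z$ is $(\beta/\lambda)$-smooth.

*Pooling.* By (3), $\pi_\ell(Z)$ is $\sqrt n\beta$-smooth.

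*Activation.* We claim that $\sigma(Z)$ is $(2\sqrt n\beta/\alpha)$-smooth. Adding independent Gaussian noise preserves $\beta$-smoothness, and total variation distance is lower semicontinuous under weak convergence. We may therefore assume that $Z$ has a smooth density $p$. By Fatou's lemma, $\|\partial_ip\|_1\le2\beta$.

Apply $\sigma$ to coordinate $i$ alone. On a line parallel to $e_i$, the density $p(t)$ is unchanged for $t>0$ and becomes $p(t/\alpha)/\alpha$ for $t<0$. Let $V$ be the variation of $p$ on this line. On almost every line $p$ is integrable, so $p(0)\le V$. The new variation is then at most
$$V/\alpha+(1/\alpha-1)p(0)\le2V/\alpha .$$
Translating a function of one variable by $t$ changes it in $L^1$ by at most $|t|$ times its variation. Integrating over the lines shows that a shift by $te_i$ changes the new law by at most $2\beta|t|/\alpha$ in total variation.

Applying $\sigma$ to the other coordinates commutes with this shift and cannot increase the distance. The claim follows from the triangle inequality and $\|z\|_1\le\sqrt n\|z\|$.

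Each layer thus multiplies the smoothness parameter by at most $2n/(\alpha\lambda)$, so every vector in the lemma is $K$-smooth. For $t'>t$,
$$\Pr[|u^TZ|\le t]\le\Pr[u^TZ\le t']-\Pr[u^T(Z+2t'u)\le t']\le2Kt' .$$
Letting $t'$ decrease to $t$ finishes the proof. ∎

### A.2 Proof of Lemma 2

The maps $\sigma$ and $\pi_i$ are 1-Lipschitz, and $\|\hat T_i\|\le1+\eta\le2$. This gives the Lipschitz bounds. Since $\|h_{i-1}\|\le\|x\|$,
$$\|\hat h_i-h_i\|\le\|\hat g_i-g_i\|\le(1+\eta)\|\hat h_{i-1}-h_{i-1}\|+\eta\|x\| .$$
By induction, the right side is at most $((1+\eta)^i-1)\|x\|$. By convexity in $\eta\in[0,1]$, this is at most $2^L\eta\|x\|$. ∎

### A.3 Proof of Lemma 3

Write $\Phi_\ell(h)=F(T_\ell h)$. The chain rule gives $M_\ell=T_\ell^TB_\ell$ with $B_\ell=\mathbb E[f\,\nabla F(g_\ell)\,h_{\ell-1}^T]$.

The function $\Phi_\ell$ is positively homogeneous of degree one. By Euler's identity, $h^T\nabla\Phi_\ell(h)=\Phi_\ell(h)$ wherever it is differentiable. Therefore
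$$\mathbb E[f^2]=\operatorname{tr}M_\ell\le\|T_\ell\|_F\|B_\ell\|_F\le\sqrt n\,\|B_\ell\|_F .$$

Finally, put $W=W_\ell$. For any $b=(b_j)$ with $b_j\in\mathbb R^c$, the vector $Q_tT_\ell^Tb=\sum_\tau W_\tau^Tb_{t-\tau}$ lies in the row space of $W$. This space contains the range of $\Gamma_\ell$ and has dimension at most $q$. ∎
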